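# Sketching Ordered Items: An Approximation Scheme for Submodular Welfare under a Common Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to divide $n$ items among $m$ teams that have different valuations but agree on how the items rank. This setting includes stochastic valuations, defined as expectations of symmetric monotone functions of independent item values, whenever the item distributions are stochastically ordered. For monotone valuations that are submodular, or more generally fractionally subadditive, we give a deterministic polynomial-time approximation scheme for total welfare. It uses only value queries and respects limits on team sizes. Without a ranking, the best possible ratio for submodular valuations is $1-1/e$. When the items form $w$ ranked chains, the scheme runs in time $\mathrm{poly}(m)\,n^{O(w\epsilon^{-1}\log(1/\epsilon))}$, and a query lower bound shows that this exponent is optimal up to the logarithmic factor. For subadditive valuations and constant $w$, the threshold for polynomially many queries is exactly $1/2$. The scheme sketches each chain by logarithmically many groups and gives each group a random supply that can be tracked with constant memory. It also approximates the best online policy when teams arrive in a known order with independent random valuations.

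## 1 Introduction

Platforms that assign workers to projects, players to teams, or advertisements to pages must divide one pool of items among many groups. The performance of an item is uncertain, and the value of a group is a nonlinear function of the performances of its members. This function varies across groups: one project needs a single excellent result, while another needs many adequate ones. The groups nevertheless often agree on which items are better, because the platform keeps one rating for each item.

Vojnović and Wang (2022) model the value of a set $S$ to team $j$ as

$$u_j(S)=\mathbb E[f_j(X_S)],$$

where $X_1,\dots,X_n$ are independent item values and $X_S$ is zero outside $S$. They sketch $u_j$ by discretizing each item's distribution, and apply the sketch to best set selection and welfare maximization. For welfare, their approximation factor is $8$ at best, in time polynomial for small teams.

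Their synthetic experiments use stochastically ordered distributions, for which they observe that the best single set consists of the top items. Welfare maximization has no such solution. It is strongly NP-hard even for deterministic items, since $f_j(x)=\min\{B,\sum_i x_i\}$ encodes 3-Partition. We determine how well it can be approximated.

Our main results use only two properties of the valuations: a common ranking, and the absence of complementarities. We allow the items to form $w$ chains, with no comparisons between different chains. The number of teams is unrestricted, and every team may have its own monotone valuation and size limit.

- For fractionally subadditive (XOS) valuations, which include submodular ones, a deterministic algorithm attains a $1-\epsilon$ fraction of the optimal welfare in time $\mathrm{poly}(m)\,n^{O(w\epsilon^{-1}\log(1/\epsilon))}$ (Theorem 3.1).
- For small $\epsilon$ and long chains, $(n/w)^{\Omega(w/\epsilon)}$ value queries are necessary, even for two submodular teams (Theorem 3.6).
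- For subadditive valuations and constant $w$, the ratio $1/2-\epsilon$ is attainable in polynomial time, while $1/2+\epsilon$ requires $\exp(n^{\Omega(1)})$ queries (Theorem 3.7).
- For XOS valuations, the scheme extends to independent online arrivals in a known order. It also yields a truthful-in-expectation mechanism if teams can report expected values of certain lotteries (Section 4).

The method discretizes ranks rather than distributions. Grouping the ranks of a chain geometrically leaves $O(\log n)$ groups, which we call shelves. A dynamic program that records the stock on every shelf has $n^{\Theta(\log n)}$ states. Recording the stock only approximately is unsafe, because the optimizer can exploit the errors. We instead make the stock itself random, in such a way that a counter with constantly many values determines its conditional law exactly. The resulting control problem has polynomially many states, and we solve it exactly.

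### 1.1 Related Work

For general monotone submodular valuations, Vondrák (2008) gave a $1-1/e$ approximation for welfare. Mirrokni, Schapira and Vondrák (2008) showed that polynomially many value queries cannot do better, and that for subadditive valuations they cannot achieve a ratio much above $n^{-1/2}$. Feige (2009) obtained the ratio $1/2$ for subadditive valuations using demand queries. To our knowledge, no better guarantees were known for these classes under a common ranking.

Kleinberg and Raghu (2018) and Sekar, Vojnović and Yun (2021) studied stochastic team selection through individual test scores. The latter obtained a logarithmic approximation for welfare. Approximation schemes for choosing a single set, with the expected maximum or a sum of top order statistics as the objective, appear in Mehta et al. (2020), Segev and Singla (2021) and Liu (2026). These allow arbitrary distributions, whereas we allow arbitrary valuations and many teams.

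The closest earlier schemes concern identical items. Dobzinski and Dughmi (2013) gave a truthful-in-expectation scheme for multi-unit auctions. Krysta, Telelis and Ventre (2015) gave a truthful scheme for submodular bidders and a constant number of distinct goods. In our setting all $n$ items may differ. Common rankings are also a standard special case in fair division (Bouveret and Lemaître, 2016).

We borrow several ideas. Grouping by rank comes from bin packing (Karmarkar and Karp, 1982). Our counters are inspired by approximate counting (Morris, 1978) and by Erlang's method of stages. The lower bounds adapt the hidden-partition method of Mirrokni et al. (2008) and the two-valued subadditive functions of Dobzinski, Nisan and Schapira (2010).

### 1.2 Organization of the Paper

Section 2 defines the problem and the function classes. Section 3 presents the algorithm, its guarantees and the lower bounds. Section 4 treats stochastic valuations, online arrivals and strategic teams. Section 5 concludes. The appendix contains all proofs not given in the main text.

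## 2 Problem Formulation

A ground set $\Omega$ of $n\ge2$ items is partitioned into given nonempty *chains* $C_1,\dots,C_w$. The items of each chain have ranks $1,2,\dots$, with rank $1$ the best. Put

$$D=\prod_{a=1}^w(|C_a|+1),\qquad\text{so that}\qquad n+1\le D\le(n+1)^w .$$

Team $j\in[m]$ has a size limit $k_j$ and a monotone valuation $u_j:2^\Omega\to\mathbb R_+$ with $u_j(\emptyset)=0$. An *allocation* consists of disjoint sets $S_1,\dots,S_m$ with $|S_j|\le k_j$. Its welfare is $\sum_j u_j(S_j)$, and $\mathrm{OPT}$ denotes the maximum welfare. Valuations are accessed through value queries. Running times omit factors polynomial in the bit length of the numbers involved.

**Definition 2.1.** A valuation $u$ is *ordered* if $u(S\cup\{i\})\ge u(S\cup\{i'\})$ whenever $i,i'\notin S$ and $i$ ranks above $i'$ in the same chain.

### 2.1 Background on Function Classes and Their Properties

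A valuation $u$ is *subadditive* if $u(S\cup T)\le u(S)+u(T)$ for all $S,T$. It is *XOS* if every set $S$ has *supporting weights* $(p_i)_{i\in S}$, that is, nonnegative numbers with

$$\sum_{i\in S}p_i=u(S)\qquad\text{and}\qquad \sum_{i\in T}p_i\le u(T)\quad\text{for all }T\subseteq S.$$

Submodular valuations are XOS, with the marginal values along any order as weights. XOS valuations are subadditive.

For a multiset $c$ of items, let $N_c(a,t)$ be the number of its elements in $C_a$ with rank at most $t$. Write $c\preceq c'$ if $N_c\le N_{c'}$ everywhere. The *sketch value* of $c$ to team $j$ is

$$v_j(c)=\max\{u_j(S): S\subseteq\Omega,\ S\preceq c,\ |S|\le k_j\}.$$

**Lemma 2.1.** *If $u_j$ is ordered, then $v_j(c)$ and a maximizing set can be computed with at most $D$ non-adaptive value queries. Given the maximizer, any set $G\succeq c$ can be trimmed, without further queries, to a subset of size at most $k_j$ and value at least $v_j(c)$.*

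Stochastic valuations fit this model as follows. Let $f:\mathbb R_+^n\to\mathbb R_+$ be symmetric and monotone, with $f(0)=0$. We call $f$ submodular if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$. We call it a norm if it is subadditive and positively homogeneous.

**Lemma 2.2.** *Suppose that the $X_i$ are independent, nonnegative and stochastically nonincreasing along each chain, and that $u(S)=\mathbb E[f(X_S)]$ is finite. Then $u$ is ordered. It is XOS if $f$ is submodular or a norm, and subadditive if $f$ is subadditive.*

## 3 Algorithm and Approximation Guarantees

### 3.1 Algorithm

Fix $\epsilon\in(0,1/2]$ and put $\delta=1/\lceil5/\epsilon\rceil$.

**Shelves.** Define $t_0=0$, $s_\ell=1+\lfloor\delta t_{\ell-1}\rfloor$ and $t_\ell=t_{\ell-1}+s_\ell$. Then, for $\ell\ge1$,

$$(1+\delta)t_\ell<t_{\ell+1}\le(1+\delta)t_\ell+1,\qquad \delta t_\ell\le2s_\ell. \tag{1}$$

For each $\ell$ with $t_\ell\le|C_a|$, the $\ell$th *shelf* of $C_a$ consists of the $s_\ell$ items with ranks in $(t_{\ell-1},t_\ell]$. By (1), there are $L=O(\delta^{-1}\log D)$ shelves in total. We suppress the chain index: $\ell$ ranges over all shelves, and a sum over $\ell'\le\ell$ stays within one chain.

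**Requests.** A *request* is a vector $c=(c_\ell)$ of nonnegative integers. We identify it with the multiset containing $c_\ell$ copies of the last item of shelf $\ell$. Any set with $c_\ell$ items from each shelf $\ell$ therefore dominates $c$.

The *catalog* $\mathcal C$ consists of the requests of the form $c_\ell=\alpha_\ell\mu_\ell$. Here $\alpha_\ell\in\{0,\dots,4/\delta^2\}$, and along each chain $C_a$ the $\mu_\ell$ form a nondecreasing sequence of powers of two in $[1,|C_a|]$. For a set $J$ of shelves, let $c|_J$ be $c$ with the coordinates outside $J$ set to zero. The catalog is closed under this operation.

**Random supply.** Put

$$g_\ell=\lfloor\delta s_\ell\rfloor,\qquad B_\ell=\min\{4/\delta^3,\ s_\ell-g_\ell\},\qquad \rho_\ell=\frac{B_\ell}{s_\ell-g_\ell}.$$

Each shelf has a tape with cells $1,2,\dots$. Each cell is *marked* with probability $\rho_\ell$, independently across cells and tapes. Let $Z_\ell$ be the position of the $B_\ell$th mark. The items of the shelf are placed in the positions

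$$Z_\ell-s_\ell+1,\ \dots,\ Z_\ell .$$

Items in nonpositive positions remain unused, and all other cells are empty. In particular, a tape with unusually few marks has empty cells at its *front*.

Teams are processed in order. Team $j$ makes a request $c^j\in\mathcal C$ and takes the next $c^j_\ell$ cells of each tape $\ell$. Its request on shelf $\ell$ is *granted* if all these cells contain items, and it then receives those items. Let $\hat c^j$ be the restriction of $c^j$ to the shelves on which it is granted. Different teams take different cells. By Lemma 2.1, trimming therefore gives an allocation with welfare at least

$$\Phi=\sum_{j=1}^m v_j(\hat c^j).$$

**Choice of requests.** The *state* $\beta=(\beta_\ell)$ records the number of marks in the cells taken so far, capped at $B_\ell$. Let $W_\ell$ be the number of independent trials, with success probability $\rho_\ell$, needed for $B_\ell-\beta_\ell$ successes. Put $\pi_\ell=\mathbb P(c_\ell\le W_\ell\le s_\ell)$ and

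$$r_j(\beta,c)=\sum_{J}\ \prod_{\ell\in J}\pi_\ell\prod_{\ell\notin J}(1-\pi_\ell)\ v_j(c|_J), \tag{2}$$

where $J$ ranges over all sets of shelves. Let $V_{m+1}=0$ and

$$V_j(\beta)=\max_{c\in\mathcal C}\Big\{r_j(\beta,c)+\mathbb E\,V_{j+1}(\beta')\Big\},\qquad \beta'_\ell=\min\{B_\ell,\ \beta_\ell+\mathrm{Bin}(c_\ell,\rho_\ell)\}, \tag{3}$$

with independent binomial variables.

> **Algorithm 1: Shelf Allocation**
>
> 1. Compute $v_j(c)$ for all teams $j$ and all $c\in\mathcal C$.
> 2. Compute $V_m,\dots,V_1$ from (3).
> 3. Draw the tapes, place the items, and set $\beta=0$.
> 4. For $j=1,\dots,m$, choose a request attaining $V_j(\beta)$, take the corresponding cells, and update $\beta$. Give team $j$ its granted items, trimmed as in Lemma 2.1.

### 3.2 Approximation Guarantees

#### 3.2.1 Submodular and XOS Valuations

**Theorem 3.1.** *Assume that all valuations are ordered and XOS. For every $\epsilon\in(0,1/2]$, Algorithm 1 has expected welfare at least $(1-\epsilon)\mathrm{OPT}$. A deterministic version always attains this welfare. Both use non-adaptive value queries and run in time*

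$$\mathrm{poly}(m)\cdot D^{O(\epsilon^{-1}\log(1/\epsilon))}.$$

The running time is polynomial for fixed $\epsilon$ and $w$. It remains polynomial if $O(\log n)$ unranked items are added, since each of them forms a chain of length one.

**Proof of Theorem 3.1.** We first show that Algorithm 1 is optimal among all ways of choosing requests, and then exhibit one way that imitates an optimal allocation. The four lemmas below are proved in Appendix A.3.

A *strategy* chooses each $c^j\in\mathcal C$ using only the marks in the cells already taken and randomness independent of the tapes.

**Lemma 3.2.** *Every strategy has $\mathbb E\Phi\le V_1(0)$, and Algorithm 1 attains equality. Moreover, tapes for which Algorithm 1 has $\Phi\ge V_1(0)$ can be found deterministically in time $\mathrm{poly}(m,n)\,(1/\delta)^{O(L)}$.*

The next lemma says that the catalog is small, and that rounding up to it adds little to a request.

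**Lemma 3.3.** *We have $|\mathcal C|\le D^{O(\delta^{-1}\log(1/\delta))}$. For every request $b$ with at most $|C_a|$ units in each chain $C_a$, there is $c\in\mathcal C$ such that*

$$b_\ell\le c_\ell\le b_\ell+\frac{\delta^2}{2}\sum_{\ell'\le\ell}b_{\ell'}\qquad\text{for all }\ell .$$

Almost every item can be replaced by a unit of a shelf that is at least as good, with some room left on each shelf.

**Lemma 3.4.** *There is a random partial map $\phi$ from items to shelves, not depending on the valuations, with the following properties.*

1. *An item of rank $r$ is mapped only to a shelf $\ell$ of its own chain with $t_\ell\le r$.*
2. *At most $s_\ell-3g_\ell$ items are mapped to shelf $\ell$.*
3. *Each item is mapped with probability at least $1-4\delta$.*

Call shelf $\ell$ *regular* if $s_\ell-2g_\ell\le Z_\ell\le s_\ell$.

**Lemma 3.5.** *Each shelf is regular with probability at least $1-\delta$.*

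Let $S_1,\dots,S_m$ be an optimal allocation, and fix supporting weights $p_i$ for each $S_j$. Draw $\phi$ independently of the tapes. Let $b^j_\ell$ be the number of items of $S_j$ mapped to shelf $\ell$, and let $c^j$ be the rounding of $b^j$ given by Lemma 3.3. This defines a strategy.

The sets $S_j$ are disjoint, so $\sum_j b^j_\ell\le s_\ell-3g_\ell$ and $\sum_j\sum_{\ell'\le\ell}b^j_{\ell'}\le t_\ell$. By (1),

$$\sum_j(c^j_\ell-b^j_\ell)\le\frac{\delta^2t_\ell}{2}\le\delta s_\ell .$$

The left side is an integer, so it is at most $g_\ell$. Hence

$$\sum_j c^j_\ell\le s_\ell-2g_\ell. \tag{4}$$

On a regular shelf, the cells $1,\dots,s_\ell-2g_\ell$ all contain items. By (4), every request on that shelf is granted.

Let $S_j'$ consist of the items of $S_j$ that are mapped to regular shelves. Each of them corresponds to a distinct unit of $\hat c^j$ of equal or better rank. Thus $S'_j\preceq\hat c^j$ and $|S_j'|\le k_j$, which gives

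$$v_j(\hat c^j)\ge u_j(S'_j)\ge\sum_{i\in S'_j}p_i .$$

Each item of $S_j$ belongs to $S'_j$ with probability at least $(1-4\delta)(1-\delta)\ge1-\epsilon$. Therefore this strategy has $\mathbb E\Phi\ge(1-\epsilon)\mathrm{OPT}$, and Lemma 3.2 gives both guarantees.

There are at most $(4/\delta^3+1)^L$ states, and (2) has $2^L$ terms. All probabilities are rationals of polynomial length. The time bound now follows from Lemmas 2.1, 3.2 and 3.3 and from $L=O(\delta^{-1}\log D)$. ∎

**The role of the empty cells.** When a tape has few marks, the counter understates how many cells have been taken, and later teams keep ordering from that shelf. Because the items sit just before the last mark, those later orders are valid, and the shortage falls on earlier teams. The earlier teams faced this risk with a known probability, which (2) includes. The dynamic program thus has no error to exploit.

**The importance of the number of chains.** The dependence on $w$ and $\epsilon$ cannot be removed.

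**Theorem 3.6.** *Let $0<\epsilon\le1/64$, and consider $w$ chains of length $\nu\ge\epsilon^{-4}$. Suppose that a randomized algorithm has expected welfare at least $(1-\epsilon)\mathrm{OPT}$ for every pair of teams with ordered submodular valuations and no size limits. Then, in the worst case, it makes at least*

$$\tfrac14\,\nu^{\,w/(4096\epsilon)}-2$$

*value queries.*

Here $D=(\nu+1)^w$, so the exponent in Theorem 3.1 is optimal up to the factor $\log(1/\epsilon)$. The bound concerns general ordered submodular set functions. We do not claim it for the subclass in Lemma 2.2.

#### 3.2.2 Subadditive Valuations

Theorem 3.1 relies on supporting weights. Without them, the threshold is exactly one half.

**Theorem 3.7.** *Fix $\epsilon\in(0,1/2)$ and consider ordered subadditive valuations.*

1. *A randomized algorithm attains expected welfare $(1/2-\epsilon)\mathrm{OPT}$ using value queries, in time polynomial in $m$ and $D$.*
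2. *There is $\gamma>0$ such that, for infinitely many $n$, attaining expected welfare $(1/2+\epsilon)\mathrm{OPT}$ requires $\exp(n^\gamma)$ value queries. This holds with one chain, a constant number of teams and no size limits.*

For the first part, the catalog replaces the demand queries used by Feige (2009).

## 4 Using the Sketch in Stochastic, Online and Strategic Allocation

**Stochastic valuations.** Let item $i$ have distribution $P_{ij}$ in team $j$, given explicitly on a finite subset of $\mathbb R_+$, with items independent within each team. We now assume oracle access only to the functions $f_j$.

**Corollary 4.1.** *Suppose that each $f_j$ is symmetric and monotone, satisfies $f_j(0)=0$, and is submodular or a norm. Suppose that for every team $j$, the distributions $P_{ij}$ are stochastically nonincreasing along each chain. Then, with probability at least $0.99$, an allocation of welfare at least $(1-\epsilon)\mathrm{OPT}$ can be found within the time bound of Theorem 3.1, multiplied by a polynomial in the input size.*

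Teams may use any mixture of the maximum, top-$h$ sums, CES functions with $r\ge1$, increasing concave functions of the sum that vanish at zero, and the success probability. Their parameters, weights and sizes may all differ. Exponential distributions form one chain, as do Pareto distributions with a common scale, and so do their discretizations on a common grid. The smallest possible $w$ can be computed by bipartite matching, through Dilworth's theorem.

It is enough for sketches of the distributions to be ordered. Suppose that the distribution functions $Q_{ij}$ satisfy

$$(1-\epsilon)(1-P_{ij}(x))\le1-Q_{ij}(x)\le1-P_{ij}(x)\qquad\text{for all }x\ge0 .$$

Then $Q_{ij}$ dominates the law obtained by deleting the item with probability $\epsilon$. By the XOS property, passing to $Q_{ij}$ multiplies every value by a factor in $[1-\epsilon,1]$. For example, suppose that item $i$ pays an arbitrary amount with probability $q_i\ge q_{\min}$, and zero otherwise, in every team. Rounding each $q_i$ down to a power of $1-\epsilon$ leaves $O(1+\epsilon^{-1}\log(1/q_{\min}))$ chains.

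Some restriction on the distributions is needed. With unrestricted $P_{ij}$, the model contains maximum budgeted allocation, which is NP-hard to approximate beyond $15/16$ (Chakrabarty and Goel, 2010).

**Online arrivals.** Suppose that teams arrive in the order $1,\dots,m$. The pair $(u_j,k_j)$ is drawn independently from a known distribution with explicit finite support, and is revealed on arrival. Items must be assigned to the team immediately. Without a ranking, approximating the best online policy within some constant is PSPACE-hard, even for unit-demand teams (Papadimitriou et al., 2021).

**Theorem 4.2.** *If every possible valuation is XOS and ordered with respect to the same chains, then a randomized online algorithm attains a $1-\epsilon$ fraction of the expected welfare of the best online policy. Its running time is that of Theorem 3.1, multiplied by a polynomial in the support sizes.*

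*Proof.* In (3), take an expectation over $(u_j,k_j)$ outside the maximum. Draw the tapes in advance. When team $j$ arrives, choose the maximizing request for its realized valuation. The granted items are then known at once. The backward induction in Lemma 3.2 shows that this rule maximizes $\mathbb E\Phi$ among strategies that may also use the valuations revealed so far.

One such strategy simulates the best online policy and converts each of its sets $S_j$ into a request $c^j$, as in the proof of Theorem 3.1. The conversion uses only $S_j$ and $\phi$, so it can be done online. The sets $S_j$ are disjoint, and they and the valuations are independent of $\phi$ and the tapes. Conditionally on the sets and valuations, that proof gives $\mathbb E\Phi\ge(1-\epsilon)\sum_ju_j(S_j)$. Taking expectations completes the proof. ∎

**Strategic teams.** Return to the offline setting, with public chains and private valuations. Suppose that a team may discard items, so that its value for a set is that of its best subset of size at most $k_j$. For $c\in\mathcal C$ with $c_\ell\le s_\ell$ for all $\ell$, let $\bar v_j(c)$ be the expected value of receiving a uniformly random $c_\ell$-subset of each shelf, independently across shelves.

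**Corollary 4.3.** *For ordered XOS valuations, there is a truthful-in-expectation mechanism with expected welfare at least $(1-\epsilon)\mathrm{OPT}$ in which each team reports the numbers $\bar v_j(c)$. Given these reports, it runs within the time bound of Theorem 3.1.*

*Proof.* Shuffle each shelf uniformly before placing its items, independently of the marks, and run the randomized Algorithm 1 with $\bar v_j$ in place of $v_j$ and without trimming. Terms of (2) that ask for more than a full shelf have coefficient zero.

For every map from teams and states to requests, (2) now gives each team's true conditional expected value. The algorithm therefore maximizes reported expected welfare exactly, over a fixed family of distributions on allocations. Such a rule is truthful in expectation with VCG payments (see Dobzinski and Dughmi, 2013), which are computed by solving (3) once more for each team. Finally, $\bar v_j\ge v_j$ by Lemma 2.1, so the welfare guarantee persists. ∎

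## 5 Conclusion

A common ranking changes the complexity of welfare maximization. With a constant number of chains, submodular and XOS valuations admit an approximation scheme for any number of different teams, and subadditive valuations have threshold $1/2$. In particular, stochastically ordered items can be allocated almost optimally for all symmetric monotone submodular value functions and norms.

We leave open whether the factor $\log(1/\epsilon)$ in the exponent can be removed, and whether exact truthfulness is possible with ordinary value queries in place of lottery values.

## References

- S. Bouveret and M. Lemaître (2016). Characterizing conflicts in fair division of indivisible goods using a scale of criteria. *Autonomous Agents and Multi-Agent Systems*.
- D. Chakrabarty and G. Goel (2010). On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP. *SIAM J. Comput.*
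- S. Dobzinski and S. Dughmi (2013). On the power of randomization in algorithmic mechanism design. *SIAM J. Comput.*
- S. Dobzinski, N. Nisan and M. Schapira (2010). Approximation algorithms for combinatorial auctions with complement-free bidders. *Math. Oper. Res.*
- U. Feige (2009). On maximizing welfare when utility functions are subadditive. *SIAM J. Comput.*
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*
- N. Karmarkar and R. Karp (1982). An efficient approximation scheme for the one-dimensional bin-packing problem. *FOCS*.
- R. Karp and M. Luby (1983). Monte-Carlo algorithms for enumeration and reliability problems. *FOCS*.
- J. Kleinberg and M. Raghu (2018). Team performance with test scores. *ACM Trans. Econ. Comput.*
- P. Krysta, O. Telelis and C. Ventre (2015). Mechanisms for multi-unit combinatorial auctions with a few distinct goods. *J. Artif. Intell. Res.*
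- Y. Liu (2026). A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints. arXiv:2609.03685.
- A. Mehta, U. Nadav, A. Psomas and A. Rubinstein (2020). Hitting the high notes: Subset selection for maximizing expected order statistics. *NeurIPS*.
- V. Mirrokni, M. Schapira and J. Vondrák (2008). Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. *EC*.
- R. Morris (1978). Counting large numbers of events in small registers. *Commun. ACM*.
- C. Papadimitriou, T. Pollner, A. Saberi and D. Wajc (2021). Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *EC*.
- D. Segev and S. Singla (2021). Efficient approximation schemes for stochastic probing and prophet problems. *EC*.
- S. Sekar, M. Vojnović and S.-Y. Yun (2021). A test score-based approach to stochastic submodular optimization. *Management Science*.
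- M. Vojnović and Y. Wang (2022). Sketching stochastic valuation functions. arXiv:2202.00190.
- J. Vondrák (2008). Optimal approximation for the submodular welfare problem in the value oracle model. *STOC*.

## Appendix A: Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 2.1

First, if $S\preceq T$ are sets, then $u_j(S)\le u_j(T)$. To see this, work in one chain at a time. The $r$th best item of $T$ ranks at least as high as the $r$th best item of $S$. Replace the latter by the former for $r=1,2,\dots$. Each step either changes nothing or swaps an item for a better one outside the current set. The value never decreases, and the final set is contained in $T$.

Given $c$, build a set $T$ by scanning each chain from the top. Include the item of rank $t$ if fewer than $N_c(a,t)$ items of that chain have been included. Then

$$N_T(a,t)=\min\{N_T(a,t-1)+1,\ N_c(a,t)\}.$$

Thus $T\preceq c$, and by induction on $t$, every set $S\preceq c$ satisfies $S\preceq T$.

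If such an $S$ has $r_a$ items in each chain $C_a$, then it is dominated by the set formed from the best $r_a$ items of $T$ in each chain. There are at most $D$ sets of this form, so it suffices to query those of size at most $k_j$. Finally, let $(r_a)$ describe a maximizer and let $G\succeq c$. The best $r_a$ items of $G$ in each chain form a set that dominates the maximizer. ∎

### A.2 Proof of Lemma 2.2

By symmetry and independence, $u(S\cup\{i\})$ and $u(S\cup\{i'\})$ are expectations of the same nondecreasing function, evaluated at $X_i$ and at $X_{i'}$. Hence $u$ is ordered.

The XOS and subadditive classes are closed under averaging, so it suffices to consider $S\mapsto f(x_S)$ for a fixed $x$. This set function is submodular if $f$ is submodular, and subadditive if $f$ is subadditive.

If $f$ is a norm, then $z\mapsto f(|z|)$ is a seminorm. Choose $y$ with $\langle y,x_S\rangle=f(x_S)$ and $\langle y,z\rangle\le f(|z|)$ for all $z$. The numbers $p_i=y_ix_i$ are supporting weights. They are nonnegative because $p_i\ge f(x_S)-f(x_{S\setminus\{i\}})$. ∎

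### A.3 Proofs of Lemmas for Theorem 3.1

**Proof of Lemma 3.2.** Condition on the auxiliary randomness and on the history before team $j$, meaning the earlier requests and the marks in the cells they took. Whether a given history occurs depends only on the cells taken in that history. The remaining cells are therefore still independent, with their original laws.

Suppose that $x$ cells have been taken from tape $\ell$, and that $c_\ell\ge1$. The request is granted exactly when

$$x+c_\ell\le Z_\ell\le x+s_\ell. \tag{5}$$

If $\beta_\ell<B_\ell$, then $Z_\ell-x$ has the law of $W_\ell$. If $\beta_\ell=B_\ell$, then $Z_\ell\le x$ and $W_\ell=0$. In both cases, (5) has probability $\pi_\ell$, and these events are independent across tapes. Coordinates with $c_\ell=0$ do not affect (2).

Hence the conditional expectation of $v_j(\hat c^j)$ is $r_j(\beta,c^j)$, and the next state has the law given in (3). The grant and the next state may be dependent, but we only add expectations. By backward induction, the conditional expectation of $\sum_{j'\ge j}v_{j'}(\hat c^{j'})$ is at most $V_j(\beta)$, with equality for Algorithm 1.

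To derandomize, reveal the cells one at a time as they are taken. After the last team, reveal $s_\ell$ further cells of each tape. At that point either $Z_\ell$ is known, or (5) fails for every team. So $\Phi$ is determined after $\mathrm{poly}(m,n,1/\delta)$ cells.

At every step, the conditional expectation of $\Phi$ can be computed in two parts.

- *Teams that have already made their requests.* The variables $Z_\ell$ are conditionally independent. Each is either known, or equal to the number of revealed cells plus a waiting time for the missing marks. By (5), each such team contributes a sum of $2^L$ computable terms.
- *Later teams.* If team $j$ made the latest request, their contribution is the expectation of $V_{j+1}$ over the unrevealed cells of that request. This is a sum over at most $(4/\delta^3+1)^L$ states.

For each cell, choose an outcome of positive probability that does not decrease the conditional expectation. The final value of $\Phi$ is at least $V_1(0)$. ∎

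**Proof of Lemma 3.3.** A chain $C_a$ with $L_a$ shelves admits at most $2^{L_a+1}|C_a|$ nondecreasing sequences $(\mu_\ell)$. Hence $|\mathcal C|\le(8/\delta^2+2)^L\prod_a2|C_a|$, which gives the stated bound.

Put $M_\ell=\sum_{\ell'\le\ell}b_{\ell'}$. Let $\mu_\ell$ be the largest power of two not exceeding $\max\{1,\delta^2M_\ell/2\}$, and let $\alpha_\ell=\lceil b_\ell/\mu_\ell\rceil$. The sequence $\mu_\ell$ is nondecreasing along each chain and is at most $|C_a|$. Since $\mu_\ell>\delta^2M_\ell/4$ and $4/\delta^2$ is an integer, we have $\alpha_\ell\le4/\delta^2$. Finally,

$$0\le\alpha_\ell\mu_\ell-b_\ell\le\mu_\ell-1\le\delta^2M_\ell/2 .\qquad ∎$$

**Proof of Lemma 3.4.** Join each item of rank $r$ to the shelves of its chain with $t_\ell\le r$. Give shelf $\ell$ the capacity $s_\ell-3g_\ell\ge(1-3\delta)s_\ell$.

Consider a set of items in one chain whose worst rank is $r$. Let $\ell$ be the last shelf with $t_\ell\le r$, which exists because $t_1=1$. By (1), $r\le t_{\ell+1}-1\le(1+\delta)t_\ell$. The set has at most $r$ items, and its neighbors have total capacity at least

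$$(1-3\delta)t_\ell\ge(1-4\delta)(1+\delta)t_\ell\ge(1-4\delta)r .$$

By the max-flow min-cut theorem, there is a fractional assignment in which every item sends mass $1-4\delta$. The bipartite assignment polytope with integer capacities is integral. So this assignment is a convex combination of partial maps that respect the capacities, and we draw $\phi$ from that combination. ∎

**Proof of Lemma 3.5.** The variable $Z_\ell$ has mean $s_\ell-g_\ell$, and the shelf is regular exactly when $Z_\ell$ is within $g_\ell$ of its mean. If $s_\ell-g_\ell\le4/\delta^3$, then $\rho_\ell=1$ and $Z_\ell$ is constant.

Otherwise $B_\ell=4/\delta^3$ and $g_\ell\ge\delta s_\ell/2$. Also $\operatorname{Var}Z_\ell\le B_\ell/\rho_\ell^2\le s_\ell^2/B_\ell$. By Chebyshev's inequality, the failure probability is at most $4/(\delta^2B_\ell)=\delta$. ∎

### A.4 Proof of Theorem 3.6

**Construction.** Put $\eta=64\epsilon\le1$. Let $\lambda$ be the largest even integer not exceeding $\ln\nu/(2\eta)$. This bound exceeds $8$, so $\lambda\ge\ln\nu/(4\eta)$.

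Divide the top of each chain into $\lambda$ consecutive groups, with sizes $h_1=1$ and $h_{q+1}=\lceil(1+\eta)h_q\rceil$. By induction, $h_q+1/\eta\le(1+\eta)^q/\eta$. The groups therefore contain at most $2(1+\eta)^\lambda/\eta^2\le2\sqrt\nu/\eta^2\le\nu$ items. The remaining items will be worthless.

There are $\Lambda=w\lambda$ groups in all. Let $z_q$ be the fraction of group $q$ contained in a set $S$. Choose $\sigma\in\{-1,1\}^\Lambda$ uniformly among the vectors with zero sum, and put

$$A=\frac1\Lambda\sum_qz_q\in[0,1],\qquad Y=\frac1\Lambda\sum_q\sigma_qz_q\in[-\tfrac12,\tfrac12].$$

The two teams have valuations

$$u_\pm(S)=2A-\frac{A^2}{2}+\frac\eta2\Big(\pm Y-\frac14\Big)_+^2 .$$

**The valuations are ordered and submodular.** Viewed as a function of $z\in[0,1]^\Lambda$, the valuation satisfies

$$\Lambda\,\frac{\partial u_\pm}{\partial z_q}=2-A\pm\eta\,\sigma_q\Big(\pm Y-\frac14\Big)_+ .$$

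This lies within $\eta/4$ of $2-A\ge1$, so it is positive. Increasing any coordinate by $\Delta$ lowers $2-A$ by $\Delta/\Lambda$ and changes the last term by at most $\eta\Delta/\Lambda$. All partial derivatives are therefore nonincreasing in all coordinates, and $u_\pm$ is monotone and submodular.

At any point, the ratio of two partial derivatives is at most $(4+\eta)/(4-\eta)\le1+\eta$. Swapping an item for one in an earlier group of its chain lowers one coordinate and raises another by at least $1+\eta$ times as much. The derivative along this segment is nonnegative. Items in the same group are interchangeable, so $u_\pm$ is ordered.

**The query bound.** Let $u_0=2A-A^2/2$. By concavity, $u_0(S_+)+u_0(S_-)\le7/4$ for disjoint sets. The last term of $u_\pm$ is at most $\eta/32$. Dividing the groups according to their signs attains both bounds, so $\mathrm{OPT}=7/4+\eta/16<2$.

For a fixed set, $Y$ is $2/\Lambda$ times the centered sum of a random half of the numbers $z_q$. Hoeffding's (1963) inequality for sampling without replacement gives

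$$\mathbb P(|Y|>1/4)\le2e^{-\Lambda/16}.$$

Suppose that an algorithm makes at most $Q$ queries, where $Q+2\le e^{\Lambda/16}/4$. Fix its random bits and run it with the answers $u_0$. With probability at least $1/2$ over $\sigma$, all its queries and both its output sets have $|Y|\le1/4$. In that event its run on $u_\pm$ is identical, and its welfare is at most $7/4$.

Averaged over $\sigma$, its expected welfare is thus at most $\mathrm{OPT}-\eta/32<(1-\epsilon)\mathrm{OPT}$. Since $\Lambda/16\ge w\ln\nu/(4096\epsilon)$, the theorem follows. ∎

### A.5 Proof of Theorem 3.7

**Part 1.** We use the following result of Feige (2009). Consider monotone subadditive valuations and explicit numbers $x_{j,S}\ge0$ with $\sum_Sx_{j,S}\le1$ for every team $j$, and $\sum_j\sum_{S\ni i}x_{j,S}\le1$ for every item $i$. For each fixed $\xi>0$, a randomized polynomial-time algorithm finds disjoint sets with expected welfare at least $(1/2-\xi)\sum_{j,S}x_{j,S}u_j(S)$.

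Let $S_{j,c}$ be the maximizer defining $v_j(c)$. Solve the linear program

$$\max_{x\ge0}\ \sum_{j}\sum_{c\in\mathcal C}x_{j,c}\,v_j(c)\quad\text{subject to}\quad\sum_cx_{j,c}\le1\ \ \forall j,\qquad\sum_{j,c}x_{j,c}\,N_{S_{j,c}}(a,t)\le t\ \ \forall a,t .$$

We claim that its value is at least $\mathrm{OPT}/(1+\delta)^2$. In an optimal allocation $(S_j)$, replace each item of rank $r$ by a unit of the last shelf with $t_\ell\le r$. This gives requests $b^j\succeq S_j$. Round them to $c^j$ by Lemma 3.3, so that $v_j(c^j)\ge u_j(S_j)$.

By (1), $\sum_j\sum_{\ell'\le\ell}b^j_{\ell'}\le t_{\ell+1}-1\le(1+\delta)t_\ell$. Rounding adds at most $\delta^2(1+\delta)t_\ell/2\le\delta(1+\delta)s_\ell$ units to shelf $\ell$. Hence $\sum_jN_{c^j}(a,t)\le(1+\delta)^2t$ for all $a$ and $t$. Since $S_{j,c}\preceq c$, the choice $x_{j,c^j}=(1+\delta)^{-2}$ is feasible, which proves the claim.

View an optimal solution as a collection of weighted sets. The *load* of an item is the total weight of the sets containing it. We now make all loads at most one.

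Suppose that $i'$ is the best-ranked item in its chain with load $y'>1$. By the prefix constraint, some better item $i$ of that chain has load $y<1$. The sets containing $i'$ but not $i$ have total weight at least $y'-y$. Replace $i'$ by $i$ in such sets of total weight $\min\{1-y,\ y'-1\}$, splitting at most one set.

This step preserves set sizes and does not decrease any value. The prefix constraints still hold, because all items above $i'$ have load at most one, and the sums over longer prefixes are unchanged. The number of items with load exactly one increases, so at most $n$ steps are needed.

Finally, apply Feige's result to the valuations $S\mapsto\max\{u_j(T):T\subseteq S,\ |T|\le k_j\}$. These are monotone and subadditive. They equal $v_j(S)$, so Lemma 2.1 evaluates them and trims the output. With $\xi=\epsilon/2$, the expected welfare is at least $(1/2-\epsilon/2)(1+\delta)^{-2}\,\mathrm{OPT}\ge(1/2-\epsilon)\mathrm{OPT}$.

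**Part 2.** Take $m=\lceil1/\epsilon\rceil$ teams and a large even integer $K$. Number the pairs of teams $e=1,\dots,M$, where $M=\binom m2$.

The chain consists of one block for each pair. Block $e$ has $K$ consecutive segments, and each segment has two halves of $h=(2K+1)^{e-1}$ items. Thus $h-1$ items precede block $e$, and $n=(2K+1)^M-1$.

The first half of the $q$th segment ends at rank $r=2qh-1$, which we call a *checkpoint*. A set *wins* this checkpoint if it contains more than $r/2$ of the top $r$ items. Disjoint sets cannot win the same checkpoint.

For each pair $e=\{j,j'\}$, split its $K$ checkpoints uniformly at random into equal parts $H_{e,j}$ and $H_{e,j'}$. Let $u_j(S)=2$ if, for every pair $e$ containing $j$, at least one of the following holds:

- (a) $S$ wins more than $2K/3$ checkpoints of block $e$;
- (b) $S$ wins every checkpoint in $H_{e,j}$.

Otherwise let $u_j(S)=1$ if $S\ne\emptyset$, and let $u_j(\emptyset)=0$. These valuations are monotone and ordered. They are subadditive because all nonzero values lie in $\{1,2\}$.

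In each segment, give the first half to the team that owns the checkpoint, and the second half to the other team of the pair. The owner of the $q$th checkpoint then holds at least $qh>r/2$ of the top $r$ items. Condition (b) holds throughout, so $\mathrm{OPT}=2m$.

Let $u_j^0$ be defined using only condition (a). Under these valuations at most one team has value $2$, so every allocation has welfare at most $m+1$. For a fixed set $S$, the values $u_j(S)$ and $u_j^0(S)$ differ only if, in some block, a fixed collection of at most $2K/3$ checkpoints contains $H_{e,j}$. This has probability at most $m(2/3)^{K/2}$.

Run an algorithm with $Q$ queries on the answers $u_j^0$, and take a union bound over its queries and output sets, as in Appendix A.4. Its expected ratio is at most

$$\frac{m+1}{2m}+(Q+m)\,m\,(2/3)^{K/2}.$$

The first term is at most $1/2+\epsilon/2$. Reaching $1/2+\epsilon$ therefore requires $Q\ge e^{\Omega(K)}=\exp(\Omega(n^{1/M}))$. ∎

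### A.6 Proof of Corollary 4.1

By Lemma 2.2, the valuations are ordered and XOS. It remains to estimate the queried values, which we do by importance sampling in the manner of Karp and Luby (1983).

Fix a team and a set $S$. Let $\psi(x)=f_j(x,0,\dots,0)$ and $G=\sum_{i\in S}\psi(X_i)$. Monotonicity and subadditivity over disjoint supports give $G/n\le f_j(X_S)\le G$. If $\mathbb EG=0$, the value is zero.

Otherwise, choose $i\in S$ with probability proportional to $\mathbb E\psi(X_i)$. Draw $X_i$ from its law reweighted by $\psi$, and draw the other items from their original laws. The resulting law has density $G/\mathbb EG$. Under it, the ratio $f_j(X_S)/G$ lies in $[1/n,1]$ and has mean $u_j(S)/\mathbb EG$.

Suppose that Theorem 3.1, with accuracy $\epsilon/2$, makes $Q$ queries. By a Chernoff bound, $O(n\epsilon^{-2}\log(Q+1))$ samples per query put all estimates within a factor $1\pm\epsilon/4$ of their true values, with probability at least $0.99$.

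Compute the sketch values from these estimates and run the deterministic algorithm. Lemma 3.2 holds for any table of values. Each estimated sketch value is at least $1-\epsilon/4$ times the true one. Each trimmed set is worth at least $1/(1+\epsilon/4)$ times its estimated sketch value. The welfare is therefore at least

$$\Big(1-\frac\epsilon2\Big)\frac{1-\epsilon/4}{1+\epsilon/4}\,\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}.\qquad ∎$$
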